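# Can Another Gaussian Initialization Make Infinite Width Last Longer? A Lower Bound for Linear Recurrences and a Way Around It

Claude

*Autonomous unpublished manuscript*

## Abstract

Under complex Glorot initialization, a linear recurrence of width $n$ follows its infinite-width limit for $t=o(\sqrt n)$ steps, after which its signal energy grows roughly as $\exp(t^2/2n)$ (Seleznova, 2026). We ask how much can be gained by changing the covariance of the Gaussian weights. (i) For *proper complex weights with arbitrary covariance*, and for real weights with independent rows or columns, nothing is gained to leading order. If the signal is still alive at a polynomial depth $T$, the energy is at least $\exp((1-o(1))t^2/2n)$ for $\sqrt{n\log n}\ll t\ll\min(T,n)$. The proof rests on an exact structure theorem: the squared modulus of a random eigenvalue of any such matrix has an independent $\mathrm{Gamma}(n)$ factor. (ii) For *real weights with reciprocal connections*, this barrier fails. We construct an initialization whose signal energy stays bounded above and below, and concentrates at its infinite-width value, for all $t=o(n^{2/3})$. (iii) The exponent $2/3$ is optimal among cascades of boundedly many symmetric Gaussian blocks, whatever their covariance.

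## 1 Introduction

A recurrent network applies one weight matrix many times, so a small error in the scale of that matrix becomes a large error in the hidden state. In feedforward networks, Glorot initialization [4] keeps finite-width effects small until the depth is comparable to the width $n$ [6]. Linear recurrences, which underlie many current sequence models [5], lose this control much sooner.

Seleznova [1] computed the signal energy of a linear recurrence with i.i.d. complex Gaussian weights exactly, sharpening a lower bound of Bar et al. [2]. Her formula places the end of the infinite-width regime at depth $\sqrt n$. Seleznova and Dörnemann [3] then showed that the energy stays concentrated around its growing mean up to depth of order $\sqrt{n\log n}$.

These results concern one covariance, namely a multiple of the identity. Gaussian weights can also be given a variance profile, a sparsity pattern, convolutional structure or tied entries. The exact computations of [1, 3] do not say whether any of these choices helps. We therefore ask:

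> *Can a different Gaussian initialization keep a linear recurrence stable for much longer than $\sqrt n$ steps?*

For proper complex weights the answer is no, and Glorot initialization already has the smallest possible growth exponent. For real weights the answer is yes, but only if there are correlations both between rows and between columns.

### 1.1 Problem Setting

We use the two models of [1], the linear recurrent unit (LRU) and the linear recurrent network (RNN):
$$
h^{(t)}_{\rm LRU}=\sum_{k=0}^tW^kx^{(t-k)},\qquad h^{(k)}_{\rm RNN}=W^kx^{(0)}.
$$
The inputs $x^{(s)}\in\mathbb R^n$ are independent of $W\in\mathbb C^{n\times n}$ and satisfy $\mathbb E[x^{(s)}x^{(r)\top}]=\delta_{sr}I_n$. The energy for a given draw of the weights is $Z_{n,k}:=\frac1n\|W^k\|_F^2$, and the **signal energies** are
$$
Q_{n,k}:=\tfrac1n\mathbb E\|h^{(k)}_{\rm RNN}\|^2=\mathbb EZ_{n,k},\qquad 
S_{n,t}:=\tfrac1n\mathbb E\|h^{(t)}_{\rm LRU}\|^2=\sum_{k=0}^tQ_{n,k}.
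$$
Put $\Psi(x):=(1+x)\log(1+x)-x$. For complex Glorot weights, which are i.i.d. $\mathcal N_{\mathbb C}(0,1/n)$, the results of [1, Section 3] read
$$
Q^{\rm Gl}_{n,k}\sim\frac{\sinh(k^2/2n)}{k^2/2n}\quad(k\ll n^{2/3}),\qquad 
S^{\rm Gl}_{n,t}\sim\frac{n^2}{t^3}e^{n\Psi(t/n)}\quad(\sqrt n\ll t\ll n).\tag{1}
$$

We call $W$ *centered Gaussian* if the real and imaginary parts of its entries are jointly Gaussian with mean zero. The covariance may be singular, so real matrices are included.

**Definition 1.1.** A centered Gaussian matrix $W$ is **admissible** if it is *proper* (that is, $e^{i\alpha}W\overset d=W$ for all real $\alpha$), or has independent rows, or has independent columns. Mixtures of such laws are also called admissible.

Explosion can always be prevented by shrinking $W$, so a lower bound must assume that the signal has not vanished.

**Definition 1.2.** Let $K\ge1$. The signal **$K$-survives at depth $T$** if
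$$
\mathbb P(Z_{n,T}\ge1/K)\ge1/K.
$$
The initialization is **$K$-stable up to depth $T$** if, in addition, $Q_{n,k}\le K$ for all $k\le T$.

We allow $K$ to be polynomial in $n$. Survival then asks only for polynomially small energy with polynomially small probability.

### 1.2 Contributions

- **A lower bound for all admissible initializations.** Theorem 2.1 bounds $S_{n,t}$ from below at finite width, uniformly over the covariance. It matches the supercritical exponent in (1), including the constant.

- **A gamma factor in the spectrum.** Theorem 2.2 extends the one-eigenvalue content of Kostlan's theorem [7] from i.i.d. complex entries to all admissible matrices.

- **An initialization that passes the barrier.** Theorem 3.3 gives real Gaussian weights for which the subcritical laws $Q_{n,k}\to1$ and $S_{n,t}\sim t$ hold throughout $1\ll k,t\ll n^{2/3}$. Theorem 3.4 shows that no construction of this type has a larger exponent.

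The table gives the largest stable depth in each class, for $K$ between a large constant and a fixed power of $n$.

| Centered Gaussian weights | Largest stable depth |
|---|---|
| Proper complex, any covariance | $\Theta(\sqrt{n\log n})$ |
| Real, independent rows or columns | $O(\sqrt{n\log n})$ |
| Real cascade of at most $L$ symmetric blocks ($L\ge4$ fixed) | $\Omega(n^{2/3})$ and $O(n^{2/3}\log n)$ |
| Real, any covariance | $\Omega(n^{2/3})$ and $O(n\log n)$ |

**Outline.** Section 2 contains the lower bound. Section 3 derives its scaling consequences and presents the construction, and Section 4 lists what remains open. Related work is in Appendix A and the proofs are in Appendices B–E.

## 2 A Lower Bound on Signal Energy at Finite Width

**Theorem 2.1 (Survival forces growth).** *Let $W$ be admissible, and suppose that the signal $K$-survives at depth $T$. For $1\le t\le T$, put*
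$$
m:=\frac{t(T+1)}{t+T+1},\qquad \ell:=\log\bigl(36\,n^3(T+1)K\bigr).
$$
*Then*
$$
\log S_{n,t}\ \ge\ n\Psi(m/n)-m\sqrt{2\ell/n}-4\ell.\tag{2}
$$

We always have $t/2\le m\le t$, and $m\sim t$ when $t\ll T$. The leading term of (2) is then the Glorot exponent in (1). It comes from the following exact statement, in which $\Gamma_j$ denotes a gamma variable with shape $j$ and scale one.

**Theorem 2.2 (Gamma factorization).** *Let $W\in\mathbb C^{n\times n}$ be admissible, and let $\lambda$ be chosen uniformly from its $n$ eigenvalues, counted with multiplicity. There is a random variable $Y\ge0$, independent of $\Gamma_n$, such that*
$$
|\lambda|^2\overset d=Y\,\Gamma_n.
$$

A choice of covariance can change $Y$, but it cannot remove the factor $\Gamma_n$, whose relative fluctuation is $n^{-1/2}$. The elementary factorization through the norm of the underlying Gaussian vector gives a shape parameter as large as $n^2$, and so guarantees fluctuations only of order $n^{-1}$.

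**Remark 1 (Scope).** Both theorems apply to every variance profile, real or complex, including sparse, banded and diagonal ones. In the proper case they also apply to every complex-linear tying of the weights, such as Toeplitz, circulant or Kronecker structure. Through mixtures they cover random masks and independent Laplace or Student entries.

**Remark 2 (Survival in the mean is not enough).** A cyclic shift with i.i.d. $\mathcal N_{\mathbb C}(0,1)$ weights has $Q_{n,k}=1$ for all $k\le n$. However, $\mathbb E\sqrt{Z_{n,k}}\le\sqrt n\,(\sqrt\pi/2)^k$, so its signal vanishes exponentially fast outside a rare event. This is why survival is defined through a probability.

**Remark 3 (Gradients).** Since $\|(W^*)^k\|_F=\|W^k\|_F$, the same bounds hold for gradients backpropagated from an independent whitened readout.

### 2.1 Proof Idea

For Theorem 2.2 we count eigenpairs with the Kac–Rice formula. Fix an eigenvector and the argument of $\lambda$, and let $s=|\lambda|^2$. The density of eigenpairs is an exponential in $s$ times an expected squared determinant, which is a polynomial in $s$ of degree less than $n$. Admissibility makes the homogeneous parts of the determinant orthogonal, so this polynomial has nonnegative coefficients. Hence $s$ follows a mixture of gamma laws with shapes at most $n$.

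The spectrum alone does not control the energy, since $W$ may be nilpotent. We therefore add a small complex Gaussian to one entry of $W$. If the signal survives, the perturbed matrix has an eigenvalue that is not far inside the unit circle, with at least inverse polynomial probability. The gamma factor then gives a lower bound on the probability of an eigenvalue well outside the circle. Such an eigenvalue is very unlikely unless some power of $W$ has large mean energy.

## 3 Depth–Width Scaling Beyond Glorot Initialization

### 3.1 Admissible Weights: The $\sqrt n$ Barrier

Fix $\kappa\ge1$. The following two consequences of Theorem 2.1 are proven in Appendix C.

**Corollary 3.1 (Glorot has the smallest growth exponent).** *Let $W$ be admissible, and let the signal $K$-survive at depth $T$, where $K,T\le n^\kappa$. If $\sqrt{n\log n}\ll t\ll\min(T,n)$, then*
$$
\log S_{n,t}\ge(1-o(1))\frac{t^2}{2n}=(1-o(1))\log S^{\rm Gl}_{n,t}.
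$$
*Under complex Glorot initialization itself, the signal $3n$-survives at every depth.*

**Corollary 3.2 (Largest stable depth).** *Let $2\le K\le n^\kappa$ and let $n$ be large. If an admissible initialization is $K$-stable up to depth $T$, then $T\le C_\kappa\sqrt{n\log n}$. A scalar multiple of complex Glorot initialization is $2$-stable up to depth $\lfloor\sqrt{(n\log n)/3}\rfloor$.*

**Rescaling versus structure.** Bar et al. [2] proposed to stabilize Glorot initialization by a width-dependent rescaling. In the sense of Definition 1.2, a suitable rescaling is already within a constant factor of the best admissible design. In particular, no admissible initialization can concentrate around a bounded, nonvanishing infinite-width energy for $n^{1/2+\varepsilon}$ steps.

### 3.2 Reciprocal Weights: Stability for $k=o(n^{2/3})$

Let $n=4N$. Other widths are handled by adding zero rows and columns. Define
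$$
W=\begin{pmatrix}H_1&0&0&0\\ \beta X_1&H_2&0&0\\0&\beta X_2&H_3&0\\0&0&\beta X_3&H_4\end{pmatrix},\qquad \beta:=\Bigl(\frac{3\pi}{32}\Bigr)^{1/6}.\tag{3}
$$
The seven $N\times N$ blocks are independent. Each $H_j$ is a symmetric matrix from the Gaussian orthogonal ensemble (GOE), with entry variances $(1+\delta_{ab})/4N$. Each $X_j$ has i.i.d. $\mathcal N(0,1/N)$ entries. The only dependence among the weights is the symmetry of the diagonal blocks.

**Theorem 3.3 (Infinite width lasts for $o(n^{2/3})$ steps).** *Let $W$ be given by (3) and let $x^{(0)}\sim\mathcal N(0,I_n)$. There are numbers $Q_{\infty,k}>0$, independent of $n$, with $\lim_{k\to\infty}Q_{\infty,k}=1$, such that for every $T=o(n^{2/3})$,*
$$
\max_{k\le T}\ \mathbb E\Bigl(\tfrac1n\|h^{(k)}_{\rm RNN}\|^2-Q_{\infty,k}\Bigr)^2\longrightarrow0.
$$
*The same holds with $Z_{n,k}$ in place of $\frac1n\|h^{(k)}_{\rm RNN}\|^2$. In particular,*
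$$
Q_{n,k}\to1,\qquad S_{n,t}\sim t\qquad\text{for }1\ll k,t\ll n^{2/3}.
$$
*There are absolute constants $K,c>0$ such that (3) is $K$-stable up to depth $\lfloor cn^{2/3}\rfloor$ for large $n$.*

**Why four blocks.** A GOE matrix has a spectral edge of width $n^{-2/3}$, which is sharper than Theorem 2.2 permits for admissible matrices. On its own it loses the signal, because its energy decays as $k^{-3/2}$. Each feedforward connection can be crossed at about $k$ different times. Near the edge these contributions add coherently, multiplying the energy by about $k^2$. A chain of $r$ blocks therefore has energy of order $k^{2(r-1)-3r/2}$, which is constant exactly when $r=4$. Appendix D makes this count rigorous.

**Real versus complex weights.** For i.i.d. entries, real weights produce at least as much energy as complex ones [1, Remark 3]. With a free choice of covariance, real weights can instead remain stable polynomially longer than any proper complex weights.

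### 3.3 Optimality of the $n^{2/3}$ Scale

Call a real matrix an *$L$-cascade* if it is block lower triangular, with respect to a fixed partition into at most $L$ blocks, and its diagonal blocks are symmetric. The next theorem, proven in Appendix E, allows arbitrary correlations within and between the blocks.

**Theorem 3.4.** *Let $n\ge2$ and $K\le n^\kappa$. Let $W$ be a real centered Gaussian matrix that is $K$-stable up to depth $T$. Then $T\le C_\kappa\,n\log n$. If $W$ is an $L$-cascade, then*
$$
T\le C_{\kappa,L}\,n^{2/3}\log n.
$$

## 4 Discussion

The scale $\sqrt n$ and the exponent $t^2/2n$ were obtained in [1] from a combinatorial identity specific to i.i.d. entries. Our results show that they are limits for all proper complex Gaussian weights, and for all Gaussian networks whose neurons draw their incoming weights independently. Reusing one Gaussian matrix does not by itself force these limits, as (3) shows.

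### 4.1 Limitations and Future Work

For real Gaussian weights with unrestricted covariance, we place the optimal exponent only between $2/3$ and $1$. We conjecture that it equals $2/3$.

Like [1], Theorem 2.1 concerns mean energies. It does not assert that a typical draw explodes. Definition 1.2 also permits the energy to dip at intermediate depths, and the rescaling in Corollary 3.2 uses this freedom. If two-sided constant bounds are required at every depth, the best admissible depth lies between the orders $\sqrt n$ and $\sqrt{n\log n}$.

Finally, the lower bounds use centered, conditionally Gaussian weights. Some such assumption is necessary, since a unitary matrix preserves the energy at all depths.

## Appendix A: Related Work

**Finite-width linear recurrences.** The closest works are [1, 2, 3], all of which treat i.i.d. weights. Bar et al. [2] bound the energy from below by eigenvalue moments, using the explicit Ginibre density. Our proof also passes through eigenvalues, but has no explicit density available and must handle matrices whose spectrum does not reflect their energy.

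**Gaussian spectra.** Kostlan [7] showed that the squared eigenvalue moduli of a complex Glorot matrix are distributed, as a set, like independent variables $\Gamma_1/n,\dots,\Gamma_n/n$. Integration over eigenpairs is a standard tool [8, 9]. To our knowledge, its use with the positivity in Lemma B.1 to treat arbitrary covariances is new. Brailovskaya and van Handel [12] prove an extremal property of i.i.d. Gaussian matrices in the other direction, giving upper bounds for norms of matrices with independent entries.

**Other ingredients.** The relation between matrix powers and the spectra of perturbed matrices is the subject of pseudospectral theory [10], and Gaussian perturbations are used for regularization in [11]. Feedforward chains were proposed as a mechanism for long memory in [13, 14]. Our analysis of (3) uses the trace estimates of Sinai and Soshnikov [15]. Appendix E combines a change of measure for adaptive Gaussian queries, familiar from query lower bounds [17], with the Chebyshev approximation of monomials [18, 19].

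## Appendix B: Proofs of Theorems 2.1 and 2.2

We write $\|\cdot\|$ for the Euclidean and operator norms and $\rho(\cdot)$ for the spectral radius. Transposition is denoted by $\top$, so $W^T$ is always a power.

### B.1 Gamma factorization via eigenpair counting

**Lemma B.1.** *Let $\Xi\in\mathbb C^{n\times(n-1)}$ be a centered Gaussian matrix that is proper or has independent rows. Let $v\in\mathbb C^n$ and $A\in\mathbb C^{n\times(n-1)}$ be deterministic. Then there are $c_0,\dots,c_{n-1}\ge0$ such that, for all $s\ge0$,*
$$
\mathbb E\bigl|\det(v\mid\sqrt s\,A-\Xi)\bigr|^2=\sum_{j=0}^{n-1}c_js^j.
$$

*Proof.* Write the determinant as $\sum_{j=0}^{n-1}s^{j/2}D_j(\Xi)$. By the Leibniz formula, $D_j$ is a linear combination of products of $n-1-j$ entries of $\Xi$ taken from distinct rows. It suffices to show that $\mathbb E[D_j\overline{D_{j'}}]=0$ for $j\ne j'$, since then $c_j=\mathbb E|D_j|^2$.

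If $\Xi$ is proper, replacing it by $e^{i\alpha}\Xi$ preserves this expectation and also multiplies it by $e^{i\alpha(j'-j)}$. So the expectation is zero.

If the rows are independent, take one monomial from $D_j$ and one from $D_{j'}$. They use different numbers of rows, so some row occurs in exactly one of them. That row contributes a single centered factor, independent of all the other factors. Again the expectation is zero. ∎

*Proof of Theorem 2.2.* Let $\mathcal M$ be the set of laws of products $Y\Gamma_n$, with $Y\ge0$ independent of $\Gamma_n$. It is closed under mixtures. It is also closed under weak limits: if $Y_i\Gamma_n$ converges in law, then $(Y_i)$ is tight, and any subsequential limit of $Y_i$ represents the limit law. Finally, $\mathcal M$ contains the law of $c\,\Gamma_j$ for $c>0$ and $1\le j\le n$, because for $j<n$ the variable $\Gamma_j$ is distributed as $\Gamma_n$ times an independent $\mathrm{Beta}(j,n-j)$ variable.

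We may thus assume that $W$ is Gaussian. After transposing if necessary, it is proper or has independent rows. Adding an independent matrix with i.i.d. $\mathcal N_{\mathbb C}(0,\varepsilon)$ entries preserves either property, and the eigenvalues converge as $\varepsilon\to0$. So we may also assume that $W$ has a density on $\mathbb C^{n\times n}$.

Write $W=(w\mid W')$, where $w$ is the first column. Put $J=(e_2\mid\dots\mid e_n)$, and $v=e_1+Ju$ for $u\in\mathbb C^{n-1}$. The equation $Wv=\lambda v$ is equivalent to $w=\lambda v-W'u$. The holomorphic map
$$
(\lambda,u,W')\longmapsto(\lambda v-W'u\mid W')
$$
has real Jacobian $|\det(v\mid\lambda J-W')|^2$.

Almost every matrix has simple eigenvalues and no eigenvector with zero first coordinate. The preimages of such a matrix correspond one-to-one to its eigenvalues. Let $p_u$ be the density of $Wv$. The area formula and the volume-preserving substitution $W\mapsto(Wv,W')$ give, for measurable $f\ge0$,
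$$
\mathbb E\sum_{i=1}^nf(|\lambda_i|^2)=\int_{\mathbb C^{n-1}}\!\int_{\mathbb C}f(|\lambda|^2)\,p_u(\lambda v)\,\mathbb E\Bigl[|\det(v\mid\lambda J-W')|^2\,\Big|\,Wv=\lambda v\Bigr]d\lambda\,du.\tag{4}
$$

By Gaussian regression, $W'=\mathcal L_u(Wv)+\Xi_u$, where $\mathcal L_u$ is real-linear and $\Xi_u$ is centered Gaussian and independent of $Wv$. If $W$ is proper, then $\mathcal L_u$ is complex-linear and $\Xi_u$ is proper. If $W$ has independent rows, the regression acts row by row, so $\Xi_u$ has independent rows.

Set $\lambda=\sqrt s\,e^{i\theta}$, so that $d\lambda=\frac12ds\,d\theta$. Since $p_u$ is a centered Gaussian density, $p_u(\lambda v)=p_u(0)e^{-s\omega(u,\theta)}$ with $\omega(u,\theta)>0$. Real-linearity gives $\lambda J-\mathcal L_u(\lambda v)=\sqrt s\,A(u,\theta)$ for a matrix $A(u,\theta)$ that does not depend on $s$. By (4) and Lemma B.1, the squared modulus of a uniformly chosen eigenvalue has density
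$$
\frac1{2n}\int_{\mathbb C^{n-1}}\int_0^{2\pi}p_u(0)\sum_{j=0}^{n-1}c_j(u,\theta)\,s^je^{-s\omega(u,\theta)}\,d\theta\,du,\qquad c_j\ge0.
$$
By Tonelli's theorem, this is a mixture of the laws of $\Gamma_{j+1}/\omega(u,\theta)$ with $j+1\le n$. It therefore lies in $\mathcal M$. ∎

We use the factorization through the following tail comparison.

**Lemma B.2.** *Let $\lambda$ be as in Theorem 2.2. If $\mathbb P(|\lambda|^2\ge s_0)\ge2e^{-\ell}$ for some $s_0,\ell>0$, then for all $s>0$,*
$$
\mathbb P(|\lambda|^2\ge s)\ge e^{-\ell}\,\mathbb P\Bigl(\Gamma_n\ge ne^{\sqrt{2\ell/n}}\,s/s_0\Bigr).
$$

*Proof.* Put $y=\sqrt{2\ell/n}$ and $g=ne^y$. The Chernoff bound gives $\mathbb P(\Gamma_n\ge g)\le e^{-n(e^y-1-y)}\le e^{-\ell}$. Hence $\mathbb P(Y\ge s_0/g)\ge e^{-\ell}$. Intersect this event with the independent event $\{\Gamma_n\ge gs/s_0\}$. ∎

### B.2 Reduction of signal energies to eigenvalues

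Assume the hypotheses of Theorem 2.1 and put $M=T+1$. If $Z_{n,T}\ge1/K$, then some entry of $W^T$ has squared modulus at least $1/(nK)$. So there are deterministic indices $a,b$ with
$$
\mathbb P\Bigl(|(W^T)_{ba}|^2\ge\frac1{nK}\Bigr)\ge\frac1{n^2K}.\tag{5}
$$
Let $R\ge1$, let $\gamma\sim\mathcal N_{\mathbb C}(0,1)$ be independent of $W$, and define
$$
\widetilde W:=W+R^{-t}\gamma\,e_ae_b^\top.
$$
This perturbation preserves properness, independence of rows and independence of columns, so $\widetilde W$ is admissible. Let $\widetilde\lambda$ be a uniformly chosen eigenvalue of $\widetilde W$.

**Lemma B.3.** *With $s_0:=(n^3KR^{2t})^{-1/M}$, we have $\mathbb P(|\widetilde\lambda|^2\ge s_0)\ge2e^{-\ell}$.*

*Proof.* Fix $W$ in the event (5). The function $\varphi(\gamma)=\operatorname{tr}\widetilde W^M$ is a polynomial of degree at most $M$, with linear coefficient $MR^{-t}(W^T)_{ba}$. By Cauchy's estimate, the maximum of $|\varphi|$ on any circle $|\gamma|=r\ge1$ is at least $MR^{-t}(nK)^{-1/2}$.

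Bernstein's inequality bounds $|\frac d{d\theta}\varphi(re^{i\theta})|$ by $M$ times this maximum. So $|\varphi|$ is at least half its maximum on an arc of angle $1/M$.

The argument of $\gamma$ is uniform and independent of $|\gamma|$, and $\mathbb P(|\gamma|\ge1)=1/e$. Since $M\ge2$, with conditional probability at least $1/(2\pi eM)\ge1/(18M)$ we have
$$
n\,\rho(\widetilde W)^M\ge|\varphi(\gamma)|\ge R^{-t}(nK)^{-1/2},
$$
which means $\rho(\widetilde W)^2\ge s_0$. An eigenvalue of maximal modulus is selected with probability at least $1/n$. Together with (5), this gives probability at least $1/(18n^3MK)=2e^{-\ell}$. ∎

**Lemma B.4.** *We have $\mathbb P(|\widetilde\lambda|\ge R)\le4nt\,R^{-2t}S_{n,t}$.*

*Proof.* Suppose that
$$
\|W^t\|\le\tfrac12R^t\qquad\text{and}\qquad2R^{-t}|\gamma|\sum_{j=0}^{t-1}\|W^j\|<1.\tag{6}
$$
For $|z|\ge R\ge1$, the first condition gives
$$
(z-W)^{-1}=(I-z^{-t}W^t)^{-1}\sum_{j=0}^{t-1}z^{-j-1}W^j,\qquad\|(z-W)^{-1}\|\le2\sum_{j=0}^{t-1}\|W^j\|.
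$$
By the second condition, $z-\widetilde W$ is invertible. Thus (6) implies $\rho(\widetilde W)<R$.

We have $\mathbb E\|W^j\|^2\le nQ_{n,j}$. By the Markov and Cauchy–Schwarz inequalities, the two conditions in (6) fail with probabilities at most $4nR^{-2t}Q_{n,t}$ and $4ntR^{-2t}\sum_{j<t}Q_{n,j}$. Adding these proves the claim. ∎

### B.3 Proof of Theorem 2.1

Put $\eta:=e^{\sqrt{2\ell/n}}(n^3K)^{1/M}$. Since $m\le M$,
$$
m\log\eta\le m\sqrt{2\ell/n}+\ell.\tag{7}
$$
If $\eta>1+m/n$, then $n\Psi(m/n)\le m\log(1+m/n)<m\log\eta$. The right side of (2) is then negative, and (2) follows from $S_{n,t}\ge Q_{n,0}=1$.

Otherwise, choose $R\ge1$ such that $\eta R^{2t/m}=1+m/n$. Because $1/m=1/t+1/M$, we have
$$
ne^{\sqrt{2\ell/n}}R^2/s_0=n\eta R^{2t/m}=n+m.
$$
Apply Lemma B.2 to $\widetilde W$ with $s=R^2$, using Lemma B.3, and compare with Lemma B.4. This gives
$$
4nt\,S_{n,t}\ge e^{-\ell}\,\eta^{-m}(1+m/n)^m\,\mathbb P(\Gamma_n\ge n+m).
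$$
The bounds $\mathbb P(\Gamma_n\ge x)\ge e^{-x}x^{n-1}/(n-1)!$ and $n!\le e\sqrt n\,(n/e)^n$ yield
$$
\mathbb P(\Gamma_n\ge n+m)\ge\frac{e^{-m}(1+m/n)^{n-1}}{e\sqrt n}.\tag{8}
$$
Since $t\le M$ and $1+m/n\le M$, we obtain
$$
S_{n,t}\ge\frac{e^{-\ell}\,\eta^{-m}\,e^{n\Psi(m/n)}}{4e\,n^{3/2}M^2}.
$$
The denominator is at most $e^{2\ell}$, so (7) gives (2). ∎

## Appendix C: Proofs for the $\sqrt n$ Barrier

*Proof of Corollary 3.1.* Here $\ell=O(\log n)$ and $m\sim t$. Therefore $n\Psi(m/n)\sim t^2/2n$, while both error terms in (2) are $o(t^2/n)$. By (1), $\log S^{\rm Gl}_{n,t}\sim t^2/2n$ in the same range.

For Glorot weights, Kostlan's theorem (Appendix A) and (8) with $m=0$ give $\mathbb P(\rho(W)\ge1)\ge\mathbb P(\Gamma_n\ge n)\ge1/(3n)$. When $\rho(W)\ge1$, we have $Z_{n,T}\ge1/n$ for every $T$. ∎

*Proof of Corollary 3.2.* Take $t=T$, so that $m\ge T/2$. Stability gives $S_{n,T}\le(T+1)K\le e^\ell$, so (2) implies
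$$
n\Psi(m/n)\le m\sqrt{2\ell/n}+5\ell.\tag{9}
$$
Put $x=m/n$. By concavity of the logarithm, $\Psi(x)=\int_0^x\log(1+y)\,dy\ge\frac x2\log(1+x)$.

If $x\ge1$, then (9) gives $\frac12\log(1+x)\le\sqrt{2\ell/n}+5\ell/n$, where $\ell\le C_\kappa(\log n+\log x)$. For large $n$ this fails for every $x\ge1$. Hence $x<1$, so $\Psi(x)\ge x^2/4$ and $\ell=O_\kappa(\log n)$. Now (9) gives $m=O(\sqrt{n\ell})$, which is the upper bound.

For the second claim, let $T=\lfloor\sqrt{(n\log n)/3}\rfloor$, and multiply the Glorot matrix by $\sigma:=(Q^{\rm Gl}_{n,T})^{-1/(2T)}$. The function $a\mapsto\log(\sinh a/a)$ is convex and increasing on $[0,\infty)$ and vanishes at zero. Its composition with $a=k^2/2n$ is therefore convex in $k$. The first estimate in (1) holds along every sequence $k\le T$, hence uniformly. It follows that $\sigma^{2k}Q^{\rm Gl}_{n,k}\le1+o(1)$ for all $k\le T$.

By [3, Theorem 2.2], Glorot weights satisfy $Z_{n,T}/Q_{n,T}\to1$ in $L^2$ whenever $T^2/n-\frac12(\log n-\log\log n)\to-\infty$. Our $T$ meets this condition, so the rescaled energy at depth $T$ tends to one in probability. ∎

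## Appendix D: Proof of Theorem 3.3

For $1\le r\le4$, let $\mathcal A_r$ be the set of $a\in\mathbb N_0^r$ with $a_1+\dots+a_r=k-r+1$, and put
$$
B_r:=\sum_{a\in\mathcal A_r}H_r^{a_r}X_{r-1}H_{r-1}^{a_{r-1}}\cdots X_1H_1^{a_1}.
$$
The matrix $W^k$ has $5-r$ blocks on its $(r-1)$-th block subdiagonal, each distributed as $\beta^{r-1}B_r$.

Let $\nu$ be the semicircle law on $[-1,1]$. Its moments $\nu_p$ vanish for odd $p$, and $\nu_p\sim\sqrt{8/\pi}\,p^{-3/2}$ for even $p$. Define
$$
\alpha_r(k):=\sum_{a,b\in\mathcal A_r}\prod_{j=1}^r\nu_{a_j+b_j},\qquad Q_{\infty,k}:=\frac14\sum_{r=1}^4(5-r)\beta^{2(r-1)}\alpha_r(k).
$$

### D.1 The infinite-width energy

**Lemma D.1.** *We have $Q_{\infty,k}>0$ for all $k$, and $Q_{\infty,k}\to1$ as $k\to\infty$.*

*Proof.* All terms are nonnegative, and $\alpha_1(k)=\nu_{2k}>0$.

Let $f(z)=(1-\sqrt{1-z^2})/z$. Then $\int\frac z{1-zx}\,d\nu(x)=2f(z)$ and $2/z=f(z)+1/f(z)$. Partial fractions give
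$$
\int\frac{zw}{(1-zx)(1-wx)}\,d\nu(x)=\frac{4f(z)f(w)}{1-f(z)f(w)}.
$$
The coefficient of $(zw)^{k+1}$ in the $r$-th power of the left side is $\alpha_r(k)$.

The function $f$ is the first-passage generating function of the simple random walk $(\xi_k)$. By the hitting time theorem, the coefficient of $z^{k+1}$ in $f(z)^j$ is $\frac j{k+1}\mathbb P(\xi_{k+1}=j)$. Expanding the $r$-th power of the right side, we get
$$
\alpha_r(k)=4^r\sum_{j\ge r}\binom{j-1}{r-1}\Bigl(\frac j{k+1}\,\mathbb P(\xi_{k+1}=j)\Bigr)^2.
$$
For $j=O(\sqrt k)$ of the correct parity, $\mathbb P(\xi_{k+1}=j)\sim\sqrt{2/(\pi k)}\,e^{-j^2/2k}$. For all $j$, this probability is at most $Ck^{-1/2}e^{-cj^2/k}$. Dominated convergence of the Riemann sums gives
$$
\alpha_r(k)\sim\frac{4^r\,k^{(r-4)/2}}{\pi(r-1)!}\int_0^\infty y^{r+1}e^{-y^2}\,dy.
$$
Thus $\alpha_r(k)\to0$ for $r\le3$, and $\alpha_4(k)\to128/(3\pi)$. Hence $Q_{\infty,k}\to32\beta^6/(3\pi)=1$. ∎

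### D.2 Concentration via Wick expansion

We use the following theorem of Sinai and Soshnikov [15], in the form stated in [16, Section 1]. If $p\to\infty$ and $p=o(N^{2/3})$, then $\mathbb E\operatorname{tr}H_1^p=(1+o(1))\sqrt{8/\pi}\,Np^{-3/2}$ for even $p$, and this expectation is zero for odd $p$. Moreover, the moments of $\operatorname{tr}H_1^p-\mathbb E\operatorname{tr}H_1^p$ converge to those of a fixed Gaussian law. In particular, the variance is bounded.

Fix a sequence $1\le k=o(N^{2/3})$. Let $\mu_j$ be the empirical spectral measure of $H_j$, and write $\mu_j(g)=\int g\,d\mu_j$. Then
$$
\max_{0\le p\le4k}\ (1+p)^{3/2}\,\|\mu_j(x^p)-\nu_p\|_{L^2}\longrightarrow0.\tag{10}
$$
Indeed, every subsequence has a further subsequence on which the maximizing $p$ is constant or tends to infinity. Wigner's theorem handles the first case. The theorem above handles the second, because $p^{3/2}/N\to0$. Using $2|x|^p\le x^{p-1}+x^{p+1}$ for odd $p$, we also get
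$$
\|\mu_j(|x|^p)\|_{L^2}\le C(1+p)^{-3/2},\qquad 0\le p\le4k.\tag{11}
$$

**Lemma D.2.** *For $1\le r\le4$,*
$$
\mathbb E\bigl(N^{-1}\|B_r\|_F^2-\alpha_r(k)\bigr)^2\to0,\qquad N^{-2}\,\mathbb E\operatorname{tr}\bigl((B_r^\top B_r)^2\bigr)\to0.
$$

*Proof.* For $r=1$ this follows from (10) and (11). If $k<r-1$, then $B_r=0$ and $\alpha_r(k)=0$. So assume $r\ge2$ and $k\ge r-1$.

Condition on $H=(H_1,\dots,H_r)$. By orthogonal invariance of the $X_j$, we may take $H_j=\operatorname{diag}(x_{j,1},\dots,x_{j,N})$ without changing the law of the singular values of $B_r$. Then
$$
(B_r)_{i_ri_1}=\sum_{i_2,\dots,i_{r-1}}\phi(x_{1,i_1},\dots,x_{r,i_r})\prod_{j=1}^{r-1}(X_j)_{i_{j+1}i_j},\qquad\phi(y):=\sum_{a\in\mathcal A_r}\prod_{j=1}^ry_j^{a_j}.
$$

*The conditional mean.* We have
$$
\overline Z:=\mathbb E\bigl[N^{-1}\|B_r\|_F^2\mid H\bigr]=\sum_{a,b\in\mathcal A_r}\prod_{j=1}^r\mu_j(x^{a_j+b_j}).
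$$
Each $a\in\mathcal A_r$ has a coordinate of size at least $q:=\lceil(k-r+1)/r\rceil$, and $1+q\ge k/4$. The other $r-1$ coordinates of $a$ and $b$ determine both vectors. Hence
$$
\sum_{a,b\in\mathcal A_r}\prod_j(1+a_j+b_j)^{-3/2}\le Ck^{-3/2}\Bigl(\sum_{p,p'=0}^k(1+p+p')^{-3/2}\Bigr)^{r-1}\le Ck^{(r-4)/2}\le C.
$$
In each product in $\overline Z$, replace the factors $\mu_j(x^p)$ by $\nu_p$ one at a time. Independence of the $\mu_j$, together with (10), (11) and the last bound, gives $\|\overline Z-\alpha_r(k)\|_{L^2}\to0$.

*A majorant for $\phi$.* Let $U(x)=|x|^q+|x|^k$ and $V(x)=\sum_{p=0}^k|x|^p$. Splitting $\mathcal A_r$ according to a coordinate of size at least $q$ gives
$$
|\phi(y)|\le\sum_{j=1}^rU(y_j)\prod_{i\ne j}V(y_i).\tag{12}
$$
Assign the weights $w(U)=k^{-3/4}$ and $w(V)=k^{1/4}$. Expanding powers and using (11), we get for $g\in\{U,V\}$ that
$$
\|\mu_j(g^2)\|_{L^2}\le Cw(g)^2,\qquad\mathbb E\mu_j(g^4)\le Ck^{3/2}w(g)^4.\tag{13}
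$$
In each summand of (12), the weights multiply to $k^{(r-4)/4}\le1$.

*Fourth moments.* Both $\|B_r\|_F^4$ and $\operatorname{tr}((B_r^\top B_r)^2)$ are sums over four index paths $(i_1,\dots,i_r)$. The four indices at level $1$ are identified according to a pairing $\pi_0$ of the paths, and those at level $r$ according to a pairing $\pi_r$. We have $\pi_0=\pi_r$ for the first quantity and $\pi_0\ne\pi_r$ for the second.

For $1\le j<r$, Wick's theorem applied to $X_j$ produces a factor $N^{-2}$ and a sum over pairings $\pi_j$, each of which identifies indices at levels $j$ and $j+1$. Including the outer normalization $N^{-2}$, there is one factor $N^{-2}$ per level. Call level $j$ a *switch* if $\pi_{j-1}\ne\pi_j$. At a switch all four indices coincide. At any other level there are two free indices.

Fix the pairings, bound the four copies of $|\phi|$ by (12), and expand. Each resulting term is a product of independent factors, one per level. For suitably numbered $g_1,\dots,g_4\in\{U,V\}$, the factor at level $j$ is
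$$
N^{-1}\mu_j(g_1g_2g_3g_4)\quad\text{at a switch},\qquad\mu_j(g_1g_2)\,\mu_j(g_3g_4)\quad\text{otherwise}.
$$
By Hölder's inequality and (13), their expectations are at most $C(k^{3/2}/N)\prod_iw(g_i)$ and $C\prod_iw(g_i)$, respectively. A sequence of pairings with $s$ switches therefore contributes at most $C(k^{3/2}/N)^s$ in absolute value. This tends to zero when $s\ge1$.

There are at most $27$ sequences. For the second quantity, every sequence has a switch, which proves the second claim. For the first quantity, exactly one sequence has no switch, and its conditional contribution is $\overline Z^2$. Hence $\mathbb E\operatorname{Var}(N^{-1}\|B_r\|_F^2\mid H)\to0$, which completes the first claim. ∎

### D.3 Completion of the proof

The case $k=0$ is immediate. For $k\ge1$, summing Lemma D.2 over the ten blocks gives $Z_{n,k}-Q_{\infty,k}\to0$ in $L^2$.

Given $W$, the variable $n^{-1}\|W^kx^{(0)}\|^2$ has mean $Z_{n,k}$ and variance $2n^{-2}\operatorname{tr}(((W^k)^\top W^k)^2)$. The expectation of this variance tends to zero, by Lemma D.2 and the triangle inequality for the Schatten $4$-norm. Both limits hold along every sequence $k\le T$, so they are uniform. The asymptotics of $Q_{n,k}$ and $S_{n,t}$ follow from Lemma D.1.

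Finally, choose $K\ge2$ with $2/K\le Q_{\infty,k}\le K/2$ for all $k$. For every $T=o(n^{2/3})$, the initialization is $K$-stable up to depth $T$ once $n$ is large. If no constant $c$ as in the theorem existed, we could choose widths $n_j\to\infty$ at which stability fails at depth $\lfloor n_j^{2/3}/j\rfloor$. This depth is $o(n_j^{2/3})$, a contradiction. ∎

## Appendix E: Proof of Theorem 3.4

Stability up to depth $T$ lets one distinguish $W$ from a copy shrunk by a factor $1-O(\log n/T)$. The next lemma shows that this cannot be done with few matrix–vector products.

**Lemma E.1.** *Let $W$ be real centered Gaussian and let $x$ be independent of $W$. Let $\mathbb P_\sigma$ be the law of $(x,\sigma Wx,\dots,(\sigma W)^dx)$. If $\sigma^{-2}=1+\delta$ with $0\le\delta\le1/2$, then every event $\mathcal E$ satisfies*
$$
\mathbb P_1(\mathcal E)^2\le e^{nd\delta^2}\,\mathbb P_\sigma(\mathcal E).
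$$

*Proof.* Write $W=\sum_ig_iA_i$, where $g$ is a standard Gaussian vector of dimension at least $nd$ and some $A_i$ may be zero. Each coordinate of $W^{j+1}x$ is the inner product of $g$ with a vector determined by $W^jx$.

Query these $nd$ inner products in order. Replace each query vector by its normalized component orthogonal to the earlier ones. If that component is zero, use a measurably chosen unit vector orthogonal to them. By rotation invariance, the answers are i.i.d. $\mathcal N(0,1)$ and independent of $x$. When $g$ is replaced by $\sigma g$, the same procedure returns i.i.d. $\mathcal N(0,\sigma^2)$ answers.

In both cases the trajectory is the same function of $x$ and the answers. If $p_\sigma$ is the $\mathcal N(0,\sigma^2)$ density, then $\int p_1^2/p_\sigma=(1-\delta^2)^{-1/2}\le e^{\delta^2}$. The claim follows from the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 3.4.* Put $\Lambda=10nKT$. We may assume $T\ge80\log\Lambda$, since otherwise $T=O_\kappa(\log n)$. Let $x\sim\mathcal N(0,I_n)$ be independent of $W$, and define
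$$
\mathcal G:=\bigl\{\max(\|x\|,\|W\|_F,\|W^T\|_F)\le\Lambda^4\bigr\}.
$$
By stability and Markov's inequality, $\mathbb P(\mathcal G^c)\le3nK\Lambda^{-8}\le\Lambda^{-7}$.

*A test for the scale of $W$.* Suppose that a deterministic polynomial $P$ of degree at most $d$ satisfies, on $\mathcal G$,
$$
\|(\sigma W)^Tx-P(\sigma W)x\|\le\Lambda^{-2}\qquad\text{for all }0<\sigma\le1.\tag{14}
$$
Let $\mathcal E$ be the event $\|P(\sigma W)x\|\ge\Lambda^{-1}$, viewed as a fixed event on the trajectory in Lemma E.1.

If $Z_{n,T}\ge1/K$, then $\|W^T\|\ge K^{-1/2}$. Projecting $x$ on a top right singular vector shows that $\|W^Tx\|\ge K^{-1/2}\ge10/\Lambda$ with conditional probability at least $0.3$. By survival and (14),
$$
\mathbb P_1(\mathcal E)\ge0.3/K-\Lambda^{-7}\ge\Lambda^{-1}.
$$

Now take $\sigma=\Lambda^{-10/T}$. On $\mathcal G$ we have $\|(\sigma W)^Tx\|\le\Lambda^{-2}$, so (14) gives $\mathbb P_\sigma(\mathcal E)\le\Lambda^{-7}$. Here $\delta=\Lambda^{20/T}-1\le40(\log\Lambda)/T\le1/2$. Lemma E.1 yields $5\log\Lambda\le nd\delta^2$, and therefore
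$$
T^2\le320\,nd\log\Lambda.\tag{15}
$$
For general $W$, take $P(y)=y^T$ and $d=T$. Then $T\le320\,n\log(10nKT)$, which implies $T\le C_\kappa n\log n$.

*Lower degree for cascades.* If $W$ is an $L$-cascade, its eigenvalues are real. On $\mathcal G$ they lie in $[-R,R]$, where $R:=\Lambda^{4/T}\ge1$.

For the simple random walk $\xi$ we have $\cos^T\theta=\mathbb E\cos(\xi_T\theta)$. Discard the outcomes with $|\xi_T|>d$, apply Hoeffding's inequality, and rescale, as in [18, 19]. This gives a polynomial $P$ of degree at most $\min(d,T)$ such that $F(y):=y^T-P(y)$ satisfies
$$
\sup_{[-R,R]}|F|\le2\Lambda^4e^{-d^2/2T}.
$$

Diagonalize the diagonal blocks of $\sigma W$ by an orthogonal change of basis, and let $\lambda_1,\dots,\lambda_n$ be the resulting diagonal entries. An entry of $F(\sigma W)$ is a sum over index paths $i_0,\dots,i_j$ through strictly increasing blocks, so $j<L$. Each path contributes the divided difference $F[\lambda_{i_0},\dots,\lambda_{i_j}]$ times $j$ off-diagonal entries. For monomials this follows by expanding the matrix power, and it extends to $F$ by linearity.

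On $\mathcal G$, every off-diagonal entry has modulus at most $\Lambda^4$. By the mean value theorem and Markov's inequality for polynomials, the divided difference has modulus at most $T^{2j}\sup_{[-R,R]}|F|$. There are at most $Ln^L$ paths in total. Summing the moduli of all entries, we obtain
$$
\|F(\sigma W)x\|\le Ln^L(\Lambda^4T^2)^{L-1}\cdot2\Lambda^4e^{-d^2/2T}\cdot\Lambda^4\le2L\Lambda^{6L+8}e^{-d^2/2T}.
$$
Thus (14) holds with $d=\lceil C_L\sqrt{T\log\Lambda}\rceil$. Substituting into (15) gives $T^{3/2}\le C_L'\,n(\log\Lambda)^{3/2}$. Since $\Lambda=10nKT$ and $K\le n^\kappa$, we conclude that $T\le C_{\kappa,L}\,n^{2/3}\log n$. ∎
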